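# Semidefinite Relaxations of Minimum Size for the Max-Cut and Stable Set Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the standard semidefinite relaxations of the max-cut and stable set problems can be improved without enlarging their matrices. We allow any real semidefinite formulation that implies the elementary linear constraints of the problem. Let $G$ have $n$ nodes. A relaxation of the stable set polytope that implies the bounds $0\le d_i\le 1$ and the edge inequalities needs matrices of order at least $n+1$, and at this order it contains Lovász's theta body. For connected $G$, the elliptope is the only relaxation of the cut polytope of order at most $n$ that lies in the cube. For $K_n$, $n\ge4$, a relaxation implying all triangle inequalities needs order at least $\binom n2+1$, and at this order it contains the second Lasserre relaxation. No symmetry is assumed.

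**AMS subject classifications.** 90C22, 90C27, 52A20

**Key words.** max-cut problem, stable set problem, elliptope, theta body, positive semidefinite rank

## 1 Introduction

We study two convex bodies attached to a graph $G$ on $n$ nodes: the elliptope $\mathcal E(G)$, which underlies the max-cut algorithm of [GW95], and the theta body $\mathrm{TH}(G)$ of [Lov79, GLS88]. Laurent, Poljak and Rendl [LPR97] obtain both from a single relaxation $Q_{n\times n}$ of quadratic $(0,1)$-programming. Their Lemma 3.3 shows that three natural semidefinite conditions define this same set, and they conclude informally that it is best possible.

Is it best possible among *all* semidefinite formulations of the same size, whatever their matrix entries stand for? Some requirement on the competitors is needed, since one valid linear inequality can be exact for one objective function. We require only that they imply the elementary linear constraints of the problem. The answer is then positive.

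Table 1 lists the main results. In each column, consider the compact convex sets lying between the two polytopes. The third row gives the least order of real symmetric matrices with which such a set can be described. The body in the last row attains this order, and it is contained in every other set that attains it.

| | stable set, any $G$ | max-cut, $G$ connected | max-cut, $K_n$, $n\ge4$ |
|---|---|---|---|
| integral polytope | $\mathrm{STAB}(G)$ | $\mathrm{CUT}(G)$ | $\mathrm{CUT}(K_n)$ |
| linear relaxation | $\mathrm{FR}(G)$ | $[-1,1]^E$ | $\mathrm{MET}(K_n)$ |
| minimum size | $n+1$ | $n$ | $\binom n2+1$ |
| tightest set of that size | $\mathrm{TH}(G)$ | $\mathcal E(G)$ | $\mathcal L_n$ |

*Table 1: Relaxations of minimum size*

Definitions are given in Section 2. The first column is proved in Section 3. It shows that no such relaxation of size $n+1$ gives a better bound than the weighted theta function, even if it is designed for one graph and one weight vector.

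In Section 4 we deduce the second column from the analysis of the first. Here the relaxation of minimum size is unique, and the inclusion survives approximately when the cube is slightly enlarged. Section 5 concerns the proposal in [LPR97] to combine the elliptope with the triangle inequalities. The third column is the case $k=2$ of a theorem characterizing the $k$-th level of Lasserre's hierarchy for cuts, $1\le k\le n-2$.

The closest earlier work is that of Gouveia, Robinson and Thomas [GRT13] on exact descriptions of polytopes. They prove that $\mathrm{STAB}(G)$ has a description of size $n+1$ if and only if $G$ is perfect. We determine, for every graph, how close to $\mathrm{STAB}(G)$ one can come at this size. We use their observation that minimum size forces certain matrices to have rank one. The main task is then to control the signs of the resulting vectors. Sets nested between two polytopes are treated in general in [FGP+15], and uniqueness of factorizations of size two in [DHKM24].

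Optimality of sums of squares is also known in other senses: among symmetric formulations [LRST14, FSP15], and for worst-case approximation guarantees, with a loss in size [LRS15, KL26]. Those results cover much larger formulations than ours. The present results concern the minimum size only, but they give inclusions of convex sets for a fixed graph, with no loss and no symmetry assumption.

## 2 Relaxations and their size

### 2.1 The convex sets

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. All matrices are real, and $e_i$ denotes a standard unit vector.

The polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of the stable sets. We identify a set with its incidence vector. Put

$$\mathrm{FR}(G):=\{d\in[0,1]^V \mid d_i+d_j\le1 \text{ for } ij\in E\}.\tag{2.1}$$

Adding the inequalities $\sum_{i\in C}d_i\le(|C|-1)/2$ for the odd cycles $C$ gives $\mathrm{ODD}(G)$. The body $\mathrm{TH}(G)$ consists of the vectors $d$ for which some $Z\succeq0$, indexed by $\{0\}\cup V$, satisfies

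$$Z_{00}=1,\qquad Z_{0i}=Z_{ii}=d_i\ \ (i\in V),\qquad Z_{ij}=0\ \ (ij\in E).\tag{2.2}$$

It lies between $\mathrm{STAB}(G)$ and $\mathrm{FR}(G)$ and satisfies the clique inequalities. It equals $\mathrm{STAB}(G)$ exactly when $G$ is perfect [GLS88].

The *cut vectors* of $G$ are the vectors $(x_ix_j)_{ij\in E}$ with $x\in\{\pm1\}^V$, and $\mathrm{CUT}(G)$ is their convex hull. The elliptope $\mathcal E(G)$ consists of the vectors $(v_i^tv_j)_{ij\in E}$, where the $v_i$ are unit vectors. These definitions also apply when parallel edges are present. The polytope $\mathrm{MET}(K_n)$ is defined by the triangle inequalities $1+z_iz_jy_{ij}+z_iz_ky_{ik}+z_jz_ky_{jk}\ge0$, for distinct $i,j,k$ and $z\in\{\pm1\}^n$.

The second Lasserre relaxation $\mathcal L_n$ [Las01, Lau04] consists of the vectors $(y_{ij})$ that extend to a family $(y_I)$, indexed by the subsets of $V$ of cardinality $0$, $2$ or $4$, with

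$$y_\emptyset=1,\qquad (y_{I\triangle J})_{|I|,|J|\in\{0,2\}}\succeq0.\tag{2.3}$$

One has $\mathrm{CUT}(K_n)\subseteq\mathcal L_n\subseteq\mathcal E(K_n)\cap\mathrm{MET}(K_n)$ [AW02, Lau04].

### 2.2 Size and certificates

Let $\mathrm{PSD}_r$ be the cone of positive semidefinite $r\times r$ matrices. Throughout, $K$ denotes a compact convex set with more than one point. Its *size*, or positive semidefinite rank, is the least $r$ such that

$$K=\pi(L\cap \mathrm{PSD}_r)\tag{2.4}$$

for some affine subspace $L$ and affine map $\pi$. It is infinite if there is no such $r$. Linear equations are free, several blocks count with their total order, and a linear inequality is a block of order one. By definition, $\mathrm{TH}(G)$, $\mathcal E(G)$ and $\mathcal L_n$ have size at most $n+1$, $n$ and $\binom n2+1$, respectively.

The next lemma is a form of the factorization theorem of [GPT13, FMP+15].

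**Lemma 2.5** *Suppose that (2.4) holds with $r=\operatorname{size}(K)$. For every affine function $\ell$ that is nonnegative on $K$, there is $B\succeq0$ with $\ell(\pi(X))=\langle B,X\rangle$ for all $X\in L$.*

**Proof.** As $r$ is minimal, $L\cap\mathrm{PSD}_r$ lies in no proper face of the cone. Hence $L$ contains a positive definite matrix. By semidefinite duality, $\ell-\min_K\ell$ has the required form for every affine $\ell$. Apply this to a function that is not constant on $K$ and to its negative, and add. This shows that the positive constants have the required form too, and the assertion follows. □

A *system of size $r$* on a finite set $\Omega$ is a family of matrices $A_\omega\in\mathrm{PSD}_r$, $\omega\in\Omega$. It *certifies* a function $f$ on $\Omega$ if there is $B\succeq0$ with $f(\omega)=\langle B,A_\omega\rangle$ for all $\omega$.

Given (2.4) with $r$ minimal and a finite set $\Omega\subseteq K$, choose $A_\omega\in L\cap\mathrm{PSD}_r$ with $\pi(A_\omega)=\omega$. We call this a *system of $K$*. By Lemma 2.5, it certifies every affine function that is nonnegative on $K$. We freely change the basis of $\mathbb R^r$, transforming $L$ and $\pi$ accordingly.

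The following argument is essentially that of [GRT13, Proposition 2.6].

**Lemma 2.6** *Consider a system of size $r$, points $\omega_1,\dots,\omega_N$, and functions $f_1,\dots,f_N$ certified by $B_1,\dots,B_N$. Suppose that $f_p(\omega_p)>0$, and that $f_p(\omega_q)=0$ for $q<p$. Let $U_q$ be the sum of the ranges of $A_{\omega_1},\dots,A_{\omega_q}$. Then $r\ge N$. If $r=N$, then:*

*(i) $A_{\omega_1}$ and $B_N$ have rank one, and $U_N=\mathbb R^N$;*

*(ii) if $f_p(\omega)=0$ for all $p>q$, the range of $A_\omega$ lies in $U_q$.*

**Proof.** For $A,B\succeq0$, we have $\langle B,A\rangle=0$ if and only if $B$ vanishes on the range of $A$. So $B_p$ vanishes on $U_{p-1}$ but not on $U_p$, where $U_0=\{0\}$. This gives $r\ge N$.

If $r=N$, then $\dim U_p=p$ and $U_p\cap\ker B_p=U_{p-1}$. Assertion (i) is immediate, and (ii) follows by taking $p=N,N-1,\dots,q+1$. □

## 3 The stable set problem

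### 3.1 The signs of a system of minimum size

Let $\Omega$ be the family of stable sets of $G$. A *nonedge* is a pair of distinct nonadjacent nodes. We abbreviate $\{i\}$ and $\{i,j\}$ to $i$ and $ij$.

**Lemma 3.1** *Suppose that a system of size $r$ on $\Omega$ certifies $d_i$ and $1-d_i$ for $i\in V$, and $1-d_i-d_j$ for $ij\in E$. Then $r\ge n+1$. If $r=n+1$, then in a suitable basis $A_S=a_Sa_S^t$ for all $S\in\Omega$, where $(e_i^ta_S)^2=d_i(S)$ for $i\in V$ and*

$$a_\emptyset=e_0,\qquad a_i=e_i,\qquad a_{ij}=\epsilon_{ij}e_i+\epsilon_{ji}e_j-e_0\quad\text{for each nonedge } ij.\tag{3.2}$$

*The coefficients $\epsilon_{ij}$ are $\pm1$, and for any two nonedges $ij$, $ik$,*

$$\epsilon_{ij}\ne\epsilon_{ik}\ \Longrightarrow\ jk\text{ is a nonedge},\quad \epsilon_{jk}=\epsilon_{ji},\quad \epsilon_{kj}=\epsilon_{ki}.\tag{3.3}$$

**Proof.** Let $S=\{i_1,\dots,i_m\}$ be stable. Apply Lemma 2.6 to the points
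$$S,\quad S\setminus\{i_1\},\quad S\setminus\{i_1,i_2\},\quad\dots,\quad\emptyset,\quad\text{followed by } \{j\} \text{ for } j\notin S,$$
and the functions $1,\ 1-d_{i_1},\dots,1-d_{i_m}$, followed by $d_j$ for $j\notin S$. We obtain $r\ge n+1$.

Assume that $r=n+1$. Then every $A_S$ has rank one, say $A_S=a_Sa_S^t$. The case $S=\emptyset$ shows that $a_\emptyset,a_1,\dots,a_n$ form a basis, which we take as $e_0,e_1,\dots,e_n$.

A certified function now has the form $\|Ua_S\|^2$ for some matrix $U$. Denote its columns by $u_0,\dots,u_n$. For the function $d_i$, the column $u_i$ is a unit vector and the other columns vanish. Thus $(e_i^ta_S)^2=d_i(S)$. In particular, $a_{ij}=\pm e_i\pm e_j+\tau e_0$ for some $\tau$.

For the function $1-d_j$ we have $u_j=0$, $Ua_{ij}=0$ and $\|u_0\|=\|u_i\|=1$. Hence $|\tau|=1$. Replacing $a_{ij}$ by $-a_{ij}$ if necessary gives (3.2). The columns belonging to $1-d_j$ then satisfy

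$$u_j=0,\qquad u_i=\epsilon_{ij}u_0\quad\text{for each nonedge }ij.\tag{3.4}$$

Any affine function $\ell$ satisfies $\ell(ij)+\ell(\emptyset)=\ell(i)+\ell(j)$. If $\ell$ is certified, we may expand this identity using (3.2). We find that its columns satisfy

$$\|u_0\|^2=\ell(\emptyset),\qquad \|u_i\|^2=\ell(i),\qquad u_0-\epsilon_{ij}u_i\ \perp\ u_0-\epsilon_{ji}u_j\quad\text{for each nonedge }ij.\tag{3.5}$$

Now let $\epsilon_{ij}\neq\epsilon_{ik}$. If $jk\in E$, the certified function $1-d_j-d_k$ vanishes at $j$, $k$, $ij$ and $ik$. Its columns therefore satisfy $\epsilon_{ij}u_i=u_0=\epsilon_{ik}u_i$, which contradicts $\|u_0\|=1$. So $jk$ is a nonedge.

Take $\ell=1-d_j$ and substitute (3.4) in the orthogonality relation for $ik$. This gives
$$(1-\epsilon_{ik}\epsilon_{ij})(1-\epsilon_{ki}\epsilon_{kj})=0,$$
whence $\epsilon_{ki}=\epsilon_{kj}$. Exchanging $j$ and $k$ completes the proof. □

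### 3.2 Optimality of the theta body

In the formulation (2.2), all signs $\epsilon_{ij}$ can be taken equal to $1$. Other patterns do occur, as Section 4 will show. Property (3.3) allows us to remove them one node at a time.

**Theorem 3.6** *Let $G$ be a graph on $n$ nodes and let $\mathrm{STAB}(G)\subseteq K\subseteq\mathrm{FR}(G)$. Then $\operatorname{size}(K)\ge n+1$. If equality holds, then $\mathrm{TH}(G)\subseteq K$.*

**Proof.** Apply Lemma 3.1 to a system of $K$. This gives the lower bound. Assume equality, and let $\ell$ be an affine function that is nonnegative on $K$. It suffices to prove that $\ell\ge0$ on $\mathrm{TH}(G)$.

We have signs satisfying (3.3) and vectors satisfying (3.5). Fix a node $i$, and put $w_j:=u_0-\epsilon_{ji}u_j$ for each nonedge $ij$. If $\epsilon_{ij}=1$ and $\epsilon_{ik}=-1$, then (3.3) and the relation (3.5) for $jk$ give $w_j\perp w_k$.

Let $R$ be the symmetric orthogonal matrix that acts as $-1$ on the span of $\{w_k\mid\epsilon_{ik}=-1\}$ and as $+1$ on its orthogonal complement. For every nonedge $ij$ we have $Rw_j=\epsilon_{ij}w_j$. Hence, by (3.5),
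$$(Ru_i)^tw_j=\epsilon_{ij}u_i^tw_j=u_0^tw_j .$$
So (3.5) remains true if we replace $u_i$ by $Ru_i$ and all signs with first index $i$ by $1$. Property (3.3) also remains true: this change creates no new instance of its hypothesis, and it preserves all equalities between signs with the same first index.

After treating every node in turn, we have (3.5) with all signs equal to $1$. Let $B$ be the Gram matrix of $u_0,\ u_1-u_0,\dots,u_n-u_0$. Then $B_{ij}=0$ on nonedges, and $B_{ii}+2B_{0i}=\ell(i)-\ell(\emptyset)$. If $d\in\mathrm{TH}(G)$ and $Z$ is as in (2.2), it follows that
$$0\le\langle B,Z\rangle=\ell(\emptyset)+\sum_{i\in V}d_i\,\big(\ell(i)-\ell(\emptyset)\big)=\ell(d).\qquad\square$$

**Corollary 3.7** *(i) If $\mathrm{STAB}(G)\subseteq K\subsetneq\mathrm{TH}(G)$, then $\operatorname{size}(K)\ge n+2$.*

*(ii) There is a set of size $n+1$ between $\mathrm{STAB}(G)$ and $\mathrm{ODD}(G)$ if and only if $G$ has no induced odd cycle of length at least five.*

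**Proof.** Assertion (i) is immediate. A set as in (ii) exists if and only if $\mathrm{TH}(G)\subseteq\mathrm{ODD}(G)$. The inequality of an odd cycle with a chord follows from that of a shorter odd cycle and from edge inequalities. The inequality of an induced odd cycle holds on $\mathrm{TH}(G)$ if and only if the cycle is a triangle [Lov79]. □

Taking $K=\mathrm{STAB}(G)$ in (i) recovers [GRT13, Theorem 4.12], without the strong perfect graph theorem used there.

**Remark 3.8** Theorem 3.6 does not extend to size $n+2$ for any imperfect graph, since one may intersect $\mathrm{TH}(G)$ with a halfspace that contains $\mathrm{STAB}(G)$ but not $\mathrm{TH}(G)$. The inclusion in the theorem can also be strict: the polytope $\mathrm{FR}(K_3)$ has five vertices in $\mathbb R^3$, so its size is four by [GRT13, Theorem 4.3]. □

**Example 3.9** One cannot replace $\mathrm{FR}(G)$ by $[0,1]^V$ in Theorem 3.6. Let $G$ consist of the pentagons $1,2,3,4,5$ and $1,2,6,7,5$ and the edge $37$. Let $K$ be the set of $d$ for which there are vectors $v_0,\dots,v_7$ with $\|v_0\|=1$, $v_i\perp v_j$ for $ij\in E$, and
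$$\|v_i\|^2=v_0^tv_i=d_i\quad(1\le i\le5),\qquad \|v_i\|^2=(v_0-2v_1)^tv_i=d_i\quad(i=6,7).$$
The set $K$ has size at most $8$. It lies in $[0,1]^7$, because $v_0-2v_1$ is a unit vector. It contains each stable set $d$: take the scalars $v_0=1$, $v_i=d_i$ for $1\le i\le5$, and $v_i=(1-2d_1)d_i$ for $i=6,7$.

Let all coordinates of $d^*$ equal $1/\sqrt5$. For the pentagon, the matrix (2.2) with these values is unique [BRV+19]. It is the Gram matrix of Lovász's umbrella. There $v_1,v_2,v_5$ span all the vectors, and nonadjacent nodes have nonorthogonal vectors. Setting $v_6=v_3$ and $v_7=v_4$ shows that $d^*\in\mathrm{TH}(G)$.

Suppose that $d^*\in K$. Then both $(v_0,v_1,\dots,v_5)$ and $(v_0-2v_1,-v_1,v_2,v_6,v_7,v_5)$ are umbrellas. Hence $v_7$ is the reflection of $v_4$ in $v_1^\perp$, and
$$v_3^tv_7=-2(v_1^tv_3)(v_1^tv_4)/\|v_1\|^2\neq0.$$
This contradicts $37\in E$. So $\mathrm{TH}(G)\not\subseteq K$. □

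## 4 The max-cut problem

### 4.1 Recovering a graph from a system

Let $n\ge2$. Let $\Omega$ be a subgroup of order $2^{n-1}$ of the multiplicative group $\{\pm1\}^E$, and suppose that no coordinate is constant on $\Omega$. The cut vectors of a connected graph on $n$ nodes form such a group.

Call $T\subseteq E$ a *base* if restriction to $T$ maps $\Omega$ bijectively onto $\{\pm1\}^T$. By linear algebra over $\mathrm{GF}(2)$, every $h\in E$ lies in a base. In the graph case the bases are the spanning trees. Put $s_h^\pm(y):=(1\pm y_h)/2$.

**Proposition 4.1** *Suppose that a system of size $r$ on $\Omega$ certifies all functions $s_h^\pm$. Then $r\ge n$. If $r=n$, there is a connected loopless multigraph $H$, with $n$ nodes and edge set $E$, whose set of cut vectors is $\Omega$. Moreover, in a suitable basis,*
$$A_y=z(y)z(y)^t,\qquad z(y)\in\{\pm1\}^n,\qquad z_u(y)z_v(y)=y_h\ \text{ for each edge } h=uv \text{ of } H,$$
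*and the only matrix certifying $s_h^\pm$ is $\frac14(e_u\pm e_v)(e_u\pm e_v)^t$.*

**Proof.** Fix a base $T$. The coordinates $d_j:=s_j^-$, $j\in T$, identify $\Omega$ with the family of stable sets of the edgeless graph on $T$. Lemma 3.1 gives $r\ge n$. For $r=n$ it provides vectors $a_y$ and signs $\epsilon_{ij}$.

For $j\in T$, put $b_j:=e_0+\sum_{i\in T\setminus\{j\}}\epsilon_{ij}e_i$. By (3.4) we have $(b_j^ta_y)^2=1-d_j$, and we know that $(e_j^ta_y)^2=d_j$. Therefore

$$(b_j+e_j)^ta_y\ \text{ and }\ (b_j-e_j)^ta_y\ \text{ take values }\pm1,\text{ and their product is }y_j.\tag{4.2}$$

Let $F$ be the graph formed by the $n-1$ edges $\{b_j+e_j,\,b_j-e_j\}$, labelled by $j\in T$. It is a subgraph of the cube $\{1\}\times\{\pm1\}^T$ with one edge in each direction, so it is a forest.

We claim that $F$ is connected. For distinct $j,k\in T$, let
$$D(j,k):=\{i\in T\setminus\{j,k\}\mid\epsilon_{ij}\ne\epsilon_{ik}\}.$$
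We show by induction on $|D(j,k)|$ that the edges $j$ and $k$ lie in one component. If $D(j,k)=\emptyset$, they have a common end.

Otherwise choose $i\in D(j,k)$, and consider any $l\in D(i,j)$. By (3.3) we have $\epsilon_{ki}=\epsilon_{kj}$, so $l\ne k$. If $l\notin D(j,k)$, then $l\in D(i,k)$ as well. Two applications of (3.3) then give $\epsilon_{ij}=\epsilon_{il}=\epsilon_{ik}$, a contradiction. Thus $D(i,j)\subseteq D(j,k)\setminus\{i\}$, and the same holds for $D(i,k)$. By induction, both $j$ and $k$ lie in the component of $i$.

So $F$ is a tree with $n$ nodes. These nodes span $\mathbb R^n$, since their differences include all $2e_j$ and their $0$-th coordinate is $1$. We may therefore use $z_u(y):=u^ta_y$, for $u$ a node of $F$, as new coordinates. By (4.2), $z_uz_v=y_j$ for each edge $j=uv$ of $F$. As $T$ is a base, $z(y)$ runs through all of $\{\pm1\}^n$ up to sign.

Let $h\notin T$. Applying (4.2) to a base containing $h$, we see that $y_h$ is the product of two linear forms in $z(y)$ with values $\pm1$. A linear form whose square is $1$ on $\{\pm1\}^n$ is $\pm z_u$ for some $u$. Hence $y_h=\pm z_uz_v$, and $u\ne v$ because $y_h$ is not constant. The sign is $+$, since $z(y)$ is the all-ones vector when $y$ is. Adding the edges $h=uv$ to $F$ gives $H$.

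Finally, a matrix certifying $s_h^\pm$ vanishes on the sign vectors with $z_u\pm z_v=0$. These span a hyperplane, so the matrix is a multiple of $(e_u\pm e_v)(e_u\pm e_v)^t$. Evaluating at any other sign vector gives the factor $\frac14$. □

Every tree on the edge set $T$ can occur as $F$, because the elliptope of a tree is the whole cube $[-1,1]^T$. The pattern $\epsilon\equiv1$ corresponds to a star.

### 4.2 Uniqueness of the elliptope

When $\Omega$ is the set of cut vectors of $G$, the graph $H$ need not be isomorphic to $G$. This does not affect the elliptope.

**Lemma 4.3** *If two connected loopless multigraphs $G$ and $H$ on the same edge set have the same cut vectors, then $\mathcal E(G)=\mathcal E(H)$.*

**Proof.** The two graphs have the same cycle matroid. By Whitney's theorem [Whi33], one is obtained from the other by a sequence of the following operations: identifying two nodes of different components; the reverse operation; and separating the graph into two parts with exactly two common nodes and regluing them with these nodes exchanged.

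Each operation preserves the elliptope. Given unit vectors at the nodes, apply an orthogonal map to the vectors of one part so that they match at the nodes to be glued. For the last operation, use a reflection exchanging the two unit vectors concerned. □

**Theorem 4.4** *Let $G$ be a connected graph on $n\ge2$ nodes and let $\mathrm{CUT}(G)\subseteq K\subseteq[-1,1]^E$. Then $\operatorname{size}(K)\ge n$, with equality if and only if $K=\mathcal E(G)$.*

**Proof.** Apply Proposition 4.1 to a system of $K$. This gives the lower bound, and hence $\operatorname{size}(\mathcal E(G))=n$.

Suppose that $\operatorname{size}(K)=n$, and use the graph $H$ and the basis of the proposition. By Lemma 2.5 and the uniqueness of the certifying matrices, every $X\in L$ satisfies
$$\tfrac12\big(1\pm\pi(X)_h\big)=\tfrac14\big(X_{uu}+X_{vv}\pm2X_{uv}\big)$$
for each edge $h=uv$ of $H$. That is, $\pi(X)_h=X_{uv}$ and $X_{uu}+X_{vv}=2$.

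The space $L$ contains $zz^t$ for all $z\in\{\pm1\}^n$, and hence all symmetric matrices with unit diagonal. So $\mathcal E(H)\subseteq K$.

Conversely, let $X\in L\cap\mathrm{PSD}_n$. As $H$ is connected, there is $\tau\in[0,2]$ with $\{X_{uu},X_{vv}\}=\{\tau,2-\tau\}$ for every edge $uv$. Normalizing the Gram vectors of $X$ shows that $\pi(X)\in\sqrt{\tau(2-\tau)}\;\mathcal E(H)$. This set lies in $\mathcal E(H)$, since $0\in\mathcal E(H)$. Thus $K=\mathcal E(H)$, and Lemma 4.3 applies. □

We can now answer the opening question. For any graph $G$, let $\mathrm{BQP}(G)$ and $Q(G)$ be the projections, on the diagonal and edge entries, of $\operatorname{Conv}(dd^t\mid d\in\{0,1\}^n)$ and of
$$Q_{n\times n}=\{Y\mid Y\succeq\operatorname{diag}(Y)\operatorname{diag}(Y)^t\}.$$

**Corollary 4.5** *The set $Q(G)$ is the only compact convex set of size at most $n+1$ that contains $\mathrm{BQP}(G)$ and satisfies $0\le Y_{ii}\le1$ for $i\in V$ and $0\le Y_{ii}+Y_{jj}-2Y_{ij}\le1$ for $ij\in E$.*

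**Proof.** Let $G^\nabla$ arise from $G$ by adding a node $0$ adjacent to all nodes. Consider the affine bijection $y_{0i}=1-2Y_{ii}$, $y_{ij}=1-2(Y_{ii}+Y_{jj}-2Y_{ij})$. It maps $\mathrm{BQP}(G)$ to $\mathrm{CUT}(G^\nabla)$ and $Q(G)$ to $\mathcal E(G^\nabla)$ [LPR97, Section 4.1]. It maps the stated inequalities to those of the cube. Apply Theorem 4.4. □

**Remark 4.6** Proposition 4.1 also singles out graphs among binary codes. For a group $\Omega$ as in Section 4.1, there is a set of size $n$ between $\Omega$ and $[-1,1]^E$ if and only if $\Omega$ is the set of cut vectors of a connected multigraph. So the cocycles of a loopless nongraphic binary matroid of rank $n-1$ have no relaxation of size $n$ inside the cube. □

### 4.3 Approximate bounds

The proofs above use inequalities that are exactly tight. We show that the inclusion of the elliptope persists approximately under small errors.

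**Theorem 4.7** *There is an absolute constant $c$ with the following property. Let $G$ be a connected graph on $n\ge2$ nodes, let $\varepsilon>0$, and suppose that $\delta:=n^c\sqrt\varepsilon\le1$. If $\mathrm{CUT}(G)\subseteq K\subseteq[-1-\varepsilon,1+\varepsilon]^E$ and $\operatorname{size}(K)\le n$, then $(1-\delta)\,\mathcal E(G)\subseteq K$.*

**Proof.** Call a number *small* if its absolute value is at most $\sqrt\varepsilon$ times a fixed power of $n$, the exponent not depending on $c$. A matrix is small if its entries are. By taking $c$ large, we make the small numbers below less than $\delta$ times any prescribed negative power of $n$.

Take a system of $K$ on the cut vectors, padded with zeros to size $n$ if necessary. For each function $s=s_h^\pm$, it certifies $s+\varepsilon/2$ by some matrix $B_s$. Write $A_y=C_yC_y^t$ and $B_s=D_s^tD_s$ with $n\times n$ factors. Then
$$\|D_sC_y\|_F^2=s(y)+\varepsilon/2 .$$
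So the entries of $D_sC_y$ are at most $2$ in absolute value, and they are small if $s(y)=0$. We may multiply $C_y$ on the right, and $D_s$ on the left, by orthogonal matrices.

*Step 1: the factors have nearly rank one.* Fix a cut vector $y^0$ and a spanning tree $T$. For $i\in T$, let $y^i$ be the cut vector whose restriction to $T$ differs from that of $y^0$ only at $i$. Let $s_i$ be the one of $s_i^\pm$ that vanishes at $y^0$. Choose $s_0$ among the functions $s$ with $s_0(y^0)=1$. The $n\times n$ matrix $(s_p(y^q))$ has unit diagonal, and its other nonzero entries lie in row $0$.

Choose a row $\beta_p$ of $D_{s_p}$ and a column $\alpha_p$ of $C_{y^p}$ with $|\beta_p\alpha_p|\ge1/n$. Outside row $0$, the off-diagonal entries of $P:=(\beta_p\alpha_q)$ are small. Hence $P$ is invertible, and the entries of $P^{-1}$ are polynomially bounded. For any row $\beta$ of any $D_s$ and any column $\alpha$ of any $C_y$,
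$$\beta\alpha=\sum_{p,q}(\beta\alpha_q)\,(P^{-1})_{qp}\,(\beta_p\alpha).$$
Thus $\beta\alpha$ is small if all $\beta_p\alpha$ are small, or if all $\beta\alpha_q$ are small.

Rotate $C_{y^0}$ so that $\beta_0C_{y^0}$ vanishes outside its first entry. Then, for every $s$, all columns of $D_sC_{y^0}$ but the first are small. Likewise, rotate $D_{s_i}$ so that $D_{s_i}\alpha_i$ vanishes outside its first entry. Then, for every $y$, all rows of $D_{s_i}C_y$ but the first are small. Each conclusion is preserved by rotations on the other side.

Every $y$ can serve as $y^0$, and every $s$ can serve as some $s_i$ with $i\in T$. After one rotation of each factor, all entries of $D_sC_y$ are therefore small, except possibly the upper left entry $m_{sy}$. Consequently $m_{sy}-M_{sy}$ is small for some $M_{sy}\in\{s(y),-s(y)\}$.

*Step 2: rounding.* The matrix $m=(m_{sy})$ has rank at most $n$. The submatrix $(M_{s_py^q})$ of $M$ has an inverse with entries $0,\pm1$, so its Schur complement in $M$ is integral. This complement differs by a small matrix from the corresponding Schur complement in $m$, which is zero. Hence it is zero too, and $M$ has rank $n$.

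Write $M_{sy}=\hat b_s^t\hat a_y$ with vectors in $\mathbb R^n$. The system $(\hat a_y\hat a_y^t)$ certifies every $s$ exactly. Proposition 4.1 gives a graph $H$ and a basis in which $\hat a_y=z(y)$ and the vectors $\hat b_s$ have the form $\pm\frac12(e_u\pm e_v)$. So $z_u(y)=\pm M_{sy}\pm M_{s'y}$, where $s$, $s'$ and the signs depend only on $u$.

Let row $u$ of a matrix $\Phi$ be the same signed sum of the first rows of $D_s$ and $D_{s'}$. Then $\Phi A_y\Phi^t-z(y)z(y)^t$ is small for every $y$.

*Step 3: conclusion.* Let $x\in\mathcal E(G)=\mathcal E(H)$. Choose $X\succeq0$ with unit diagonal and $X_{uv}=x_h$ for the edges $h=uv$ of $H$. Put
$$\mu(y):=2^{1-n}\Big(1+(1-\delta)\sum_{u<v}X_{uv}z_u(y)z_v(y)\Big).$$
Then
$$\sum_y\mu(y)=1,\qquad\sum_y|\mu(y)|\le n^2,\qquad\sum_y\mu(y)z(y)z(y)^t=(1-\delta)X+\delta I.$$
The matrix $A:=\sum_y\mu(y)A_y$ lies in $L$, and $\pi(A)=(1-\delta)x$. The matrix $\Phi A\Phi^t$ differs from $(1-\delta)X+\delta I$ by a small matrix, so it is positive definite when $c$ is large. As $\Phi$ is square, $A$ is positive definite. Hence $(1-\delta)x\in K$. □

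## 5 Triangle inequalities and higher levels

### 5.1 A characterization of sums of squares

Let $P_k$ be the space of functions on $\{\pm1\}^n$ spanned by the monomials $\prod_{i\in I}x_i$ with $|I|\le k$ and $|I|\equiv k \pmod 2$. Its dimension is
$$N_k:=\binom nk+\binom n{k-2}+\cdots=\sum_{j=0}^k\binom{n-1}j .$$
The sums of squares of members of $P_k$ are the certificates of the $k$-th Lasserre relaxation of the cut polytope [Lau04].

For $S\subseteq V$ and $z\in\{\pm1\}^n$, let $\chi_{S,z}$ be the indicator function of $\{x\mid x_S=\pm z_S\}$. If $|S|=k+1$ and $j\in S$, it is the square of $\prod_{i\in S\setminus\{j\}}\frac12(z_ix_i+z_jx_j)\in P_k$. So these functions are certified by a system of size $N_k$. We write $z^I$ for $z$ with the signs in $I$ reversed.

**Theorem 5.1** *Let $1\le k\le n-2$. Suppose that a system of size $r$ on $\{\pm1\}^n$, with $A_x=A_{-x}$ for all $x$, certifies every $\chi_{S,z}$ with $|S|=k+1$. Then $r\ge N_k$. If $r=N_k$, the certified functions are exactly the sums of squares of members of $P_k$.*

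**Proof.** Fix $z$ and a node $j$. For $I\subseteq V\setminus\{j\}$ with $|I|\le k$, let $g_I:=\chi_{I\cup\{j\},\,z^I}$. This is a sum of the given functions, so it is certified. For $J\subseteq V\setminus\{j\}$, we have $g_I(z^J)=1$ if $I\subseteq J$, and $g_I(z^J)=0$ otherwise. List the sets $I$ in any order extending inclusion. Lemma 2.6, applied to the points $z^I$ and the functions $g_I$, gives $r\ge N_k$.

Assume that $r=N_k$. As $z$ was arbitrary, $A_x=a_xa_x^t$ for all $x$, and we may take $a_x=a_{-x}$. Let $W$ be the space of functions $x\mapsto b^ta_x$. It has dimension $N_k$, its members are even, and the certified functions are the sums of squares of its members.

Any $I$ of cardinality $k$ can be listed last. Hence, for $|S|=k+1$, we have $\chi_{S,z}=f_{S,z}^2$ for some $f_{S,z}\in W$. We choose $f_{S,z}$ to depend only on $S$ and $\pm z_S$.

Next let $|T|=k+1$, and consider the face $C=\{z^J\mid J\subseteq T\}$ of the cube. Choose $j\notin T$ and list the proper subsets of $T$ first. All later functions $g_I$ vanish at $z^T$. By Lemma 2.6(ii), there is a relation

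$$\sum_{x\in C}c(x)\,a_x=0,\qquad c(z^T)=1.\tag{5.2}$$

Let $x\in C$, $i\in T$ and $l\notin T$, and put $S:=(T\setminus\{i\})\cup\{l\}$. The support of $f_{S,x}$ meets $C$ exactly in $x$ and $x^i$. So (5.2) gives $c(x)f_{S,x}(x)=-c(x^i)f_{S,x}(x^i)$. It follows that $c$ takes only the values $\pm1$, and that

$$f_{S,x}(x)\,f_{S,x}(x^i)=-c(x)\,c(x^i).\tag{5.3}$$

The right side does not depend on $l$. Thus, for fixed $x$ and $i$, the left side is the same for any two $(k+1)$-subsets of $V\setminus\{i\}$ with $k$ common elements. It is therefore the same for all $(k+1)$-subsets of $V\setminus\{i\}$. We assign this common sign to the edge $\{x,x^i\}$ of the cube.

Every two-dimensional face lies in some face $C$. By (5.3), the product of the signs around it is $1$. These four-cycles generate the cycle space of the cube. Hence there is $\sigma:\{\pm1\}^n\to\{\pm1\}$ such that each edge $\{x,x^i\}$ has sign $\sigma(x)\sigma(x^i)$.

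Antipodal edges have equal signs, because the functions $f_{S,x}$ are even. So $\sigma(x)\sigma(-x)$ is constant, and $\sigma$ is either even or odd.

By (5.3), $c\sigma$ changes sign along every edge of $C$. For $g\in W$, relation (5.2) therefore says that the alternating sum of $\sigma g$ over $C$ is zero. This holds for every face of dimension $k+1$, so $\sigma g$ has degree at most $k$.

All members of $\sigma W$ have the parity of $\sigma$. Hence $\sigma W\subseteq P_k$ or $\sigma W\subseteq P_{k-1}$. Since $\dim W=N_k>N_{k-1}$, we obtain $\sigma W=P_k$. As $\sigma^2=1$, the spaces $W$ and $P_k$ have the same sums of squares. □

### 5.2 The metric polytope

Written directly, the relaxation $\mathcal E(K_n)\cap\mathrm{MET}(K_n)$ studied in [LPR97] has total order $n+4\binom n3$. Anjos and Wolkowicz [AW02] found a relaxation of order $\binom n2+1$ that is contained in it, and $\mathcal L_n$ is at least as tight and has the same order [Lau04]. The next theorem shows that the order cannot be lowered, and that no further tightening is possible at this order.

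**Theorem 5.4** *Let $n\ge4$ and let $\mathrm{CUT}(K_n)\subseteq K\subseteq\mathrm{MET}(K_n)$. Then $\operatorname{size}(K)\ge\binom n2+1$. If equality holds, then $\mathcal L_n\subseteq K$.*

**Proof.** Take a system of $K$ on the cut vectors and index it by $x\in\{\pm1\}^n$. The slacks of the triangle inequalities are the functions $4\chi_{S,z}$ with $|S|=3$. So Theorem 5.1 applies with $k=2$, and $N_2=\binom n2+1$.

Assume equality, and let $\ell$ be an affine function that is nonnegative on $K$. Then the function $x\mapsto\ell\big((x_ix_j)_{i<j}\big)$ is a sum of squares of members of $P_2$.

Let $y\in\mathcal L_n$, extended as in (2.3). The linear functional sending $\prod_{i\in I}x_i$ to $y_I$ is nonnegative on such squares, and it sends the above function to $\ell(y)$. Hence $\ell(y)\ge0$. As $\ell$ was arbitrary, $y\in K$. □
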